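\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[title]{appendix}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\NN}{\mathcal{NN}}

\begin{document}

\title{Deep backward multistep high-order regression with random widths: finite-sample convergence for high dimensional nonlinear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
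\maketitle

\textbf{Abstract}.
We prove a finite-sample error bound for the deep backward multistep high-order regression (MHDBR) method of Han, Ji and Xv, with bounded networks whose width is drawn at random at each time step. The bound includes generalization and optimization errors, holds with one conditional Monte Carlo branch, and has a constant independent of the dimension. Its approximation term involves the exact solution instead of previously trained networks, and carries no inverse power of the time step. We deduce order $J$ for generators that depend on the gradient. For solutions of bounded spectral Barron norm, the width is independent of the dimension and the number of training paths is linear in it, up to logarithms. We also show that with a fixed width the method can fail to converge, even when two neurons represent the solution exactly and every population loss is minimized exactly. The running time of the optimizer is not analyzed.

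\section{Introduction}

This paper studies a neural network method for the semilinear parabolic partial differential equations (PDEs)
\begin{equation}\label{PDE}
\begin{cases}
\partial_tu+\mu\cdot D_xu+\frac12\operatorname{Tr}(\sigma\sigma^\top D_x^2u)+f(\cdot,\cdot,u,D_xu\,\sigma)=0&\text{on }[0,T)\times\R^d,\\
u(T,\cdot)=g&\text{on }\R^d,
\end{cases}
\end{equation}
where $u$, $\mu$ and $\sigma$ take values in $\R^n$, $\R^d$ and $\R^{d\times d}$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and product, and $\|\xi\|_2=(\E|\xi|^2)^{1/2}$.

Backward regression methods solve \eqref{PDE} through its backward stochastic differential equation (BSDE), with least-squares fits at each of $N$ steps of length $h=T/N$. Their error analyses fall into two groups.

The first group treats fully trained networks at the level of population losses. It includes the deep backward dynamic programming method \cite{HPW}, its multistep version \cite{GPW} and the deep Runge--Kutta schemes \cite{CCF}; see also \cite{HJL,WW}. The approximation errors in \cite{HPW,GPW,CCF} refer to targets built from the networks trained at earlier stages. They are therefore not controlled by knowing that $u$ has a small network approximation, which is what results such as \cite{HJKN,NN} provide.

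The second group treats finite samples, for models that are linear in the trained parameters. It includes regression on basis functions \cite{LGW,GT} and the deep splitting method with random features \cite{NSW}. These works use Euler-type discretizations.

Han, Ji and Xv \cite{HJX} recently introduced the MHDBR method, which has an arbitrary temporal order $J$. Assuming exact population minimization and a moment bound on the trained networks, they bound the mean-square error $\mathcal E$ by
\begin{equation}\label{old}
\mathcal E\le Ch^{2\min\{J,\gamma\}}+C\sum_{i=0}^{N-J}\Big(\frac{\varepsilon_i^y}{h}+h\varepsilon_i^z+\frac1{hK}\Big)
\end{equation}
\cite[Theorem 3.4]{HJX}. Here $\gamma$ is the strong order of the forward scheme, $K$ is the number of conditional branches, $\varepsilon_i^y,\varepsilon_i^z$ are the squared approximation errors of the regression targets, and $C$ depends on $d$. They deduce order $J$ when $f$ does not depend on $z$ \cite[Theorem 3.5]{HJX}. That result takes $K\asymp N^{2J+2}$, and for $d\ge2$ its bound on the number of neurons exceeds $N^{(J+1)(d^2-1)}$.

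We keep their loss functions, take bounded networks, and draw the width of the $Y$-network at random. With $M$ training paths and any $K\ge1$, Theorem~\ref{main} gives
\begin{equation}\label{new}
\mathcal E\lesssim h^{2\min\{J,\gamma\}}+\sum_{i=0}^{N-J}\Big(a_i^y+ha_i^z+\frac{\cH}{M}+\frac{\delta_i^y}{h}+h\delta_i^z\Big)
\end{equation}
for accurate starting values. Now $a_i^y,a_i^z$ are squared approximation errors of the \emph{exact solution}, $\cH$ is the metric entropy of the network classes, and $\delta_i^y,\delta_i^z$ are the optimization errors. The constant does not depend on the dimension, and $\gamma$ may be a weak order. The price is that the trained $Y$-network is up to about $N\log_2N$ times wider than the one that defines $a_i^y$.

From \eqref{new} we obtain order $J$ for gradient-dependent generators with $K=1$ (Theorem~\ref{rate}). If $u$ and $D_xu\,\sigma$ are Lipschitz, then $N^{1+(J+1/2)d+\epsilon}$ parameters suffice. If their Barron norms are bounded, then $M$ grows linearly in $d$, up to logarithms. Proposition~\ref{diverge} shows that the population version of \eqref{new} is false for fixed widths. We know of no earlier finite-sample bound in terms of the exact solution for a high-order backward scheme with fully trained networks.

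The proof rests on the residual of a least-squares fit being almost orthogonal to all small networks. B{\l}asiok, Gopalan, Hu, Kalai and Nakkiran \cite{BGHKN} proved this for population losses and all but a few network sizes, in their work on multicalibration. They also observed that a random size is unlikely to be exceptional. We take this idea from them. Their defect is an additive constant. We need one that is proportional to the current error, so that it can be absorbed over $N$ steps. A geometric law for the width achieves this, for an implicit empirical loss and at the rate $\cH/M$ (Lemma~\ref{regression}). The consistency and stability arguments adapt those of \cite{C,HJX}.

Section 2 fixes the network classes and the discretization. Section 3 describes the method and proves the error bound. Section 4 gives two analytical examples, and Section 5 concludes. The deviation estimates and the proof of the rates are in the appendices.

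\section{Preliminaries}

\subsection{Graded classes of neural networks}

Fix $B\ge1$. Every class below is a nonempty set of measurable functions on $\R^d$ with $\sup|\phi|\le B$, and is totally bounded for the norm $\sup_x|\phi(x)|/(1+|x|)$. Let $\mathcal N(\G,\eta)$ be the least size of an $\eta$-net of $\G$ in this norm, with centers in $\G$. We call $\G_1\subset\G_2\subset\cdots$ \emph{graded} if
\begin{equation}\label{graded}
(1-\tau)\phi+\tau\varphi\in\G_{r+1}\qquad\text{for all }\phi\in\G_r,\ \varphi\in\G_1,\ \tau\in[0,1].
\end{equation}

Let $\varrho$ be a $1$-Lipschitz activation with $|\varrho(0)|\le1$, and let $R\ge1$. Denote by $\NN(\mathsf D,w,s,R)$ the feedforward networks $\phi:\R^d\to\R^{d'}$ with $\sup|\phi|\le B$ that have $\mathsf D\ge1$ hidden layers of width $w$, an affine output layer, and at most $s$ nonzero parameters, all in $[-R,R]$. The choice $s=\infty$ gives fully connected networks. Placing two networks side by side shows that
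\begin{equation}\label{classes}
\G_r=\NN(\mathsf D,rw,rs,R),\qquad r\ge1,
\end{equation}
is graded. A constant sequence of convex classes is also graded. For $\eta\le1$ and $\bar w=\max\{w,d,d'\}$ we have the standard estimate
\begin{equation}\label{entropy}
\log\mathcal N\big(\NN(\mathsf D,w,s,R),\eta\big)\le Cs\mathsf D\log(2R\bar w/\eta),
\end{equation}
where $C$ is absolute and $s$ may be replaced by the total number of parameters (Appendix A).

\subsection{Probabilistic representation and multistep coefficients}

Let $W$ be a $d$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, and let $dX_t=\mu(t,X_t)dt+\sigma(t,X_t)dW_t$ with $X_0=x_0\in\R^d$. Put
\[
\cL=\partial_t+\mu\cdot D_x+\tfrac12\operatorname{Tr}(\sigma\sigma^\top D_x^2),\qquad \cD\phi=D_x\phi\,\sigma .
\]
For a smooth solution of \eqref{PDE}, the pair $Y_t=u(t,X_t)$, $Z_t=\cD u(t,X_t)$ solves the BSDE with generator $f$ and terminal value $g(X_T)$.

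Let $t_i=ih$, $\E_i=\E[\,\cdot\,|\mathcal F_{t_i}]$ and $\Delta W_{i,i+j}=W_{t_{i+j}}-W_{t_i}$. The forward scheme is
\begin{equation}\label{forward}
X_{i+1}^\pi=X_i^\pi+\Psi(t_i,X_i^\pi,h,\Delta W_{i,i+1},\xi_{i,i+1}),\qquad X_0^\pi=x_0,
\end{equation}
where the driver $(\Delta W_{i,i+1},\xi_{i,i+1})$ is $\mathcal F_{t_{i+1}}$-measurable and independent of $\mathcal F_{t_i}$. We write $\|\cdot\|_{(i)}$ and $\langle\cdot,\cdot\rangle_{(i)}$ for the $L^2$ norm and product under the law of $X_i^\pi$.

For fixed $J\ge1$, the coefficients of \cite{HJX} are determined by
\begin{equation}\label{coeff}
\sum_{j=0}^J\alpha_jj^q=\frac1{q+1},\qquad\sum_{j=0}^Jh\beta_{J,j}j^q=\mathbf 1_{\{q=1\}},\qquad0\le q\le J .
\end{equation}
Thus $\alpha_j$ and $h\beta_{J,j}$ do not depend on $h$. As in \cite{WW}, factors of $d$ are avoided by Bessel's inequality: for a square-integrable vector $\xi$,
\begin{equation}\label{bessel}
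\big|\E_i[\xi(W_{t_i+s}-W_{t_i})^\top]\big|^2\le s\,\E_i|\xi|^2 .
\end{equation}

\section{MHDBR methods with random widths}

\subsection{Learning the conditional expectations}

Choose a graded sequence $(\G_r)$ of $\R^n$-valued classes and a class $\G^z$ of $\R^{n\times d}$-valued functions. They may depend on the time index, which we suppress. Set
\[
\bar r=\lceil N\log_2(N+1)\rceil,\qquad p_r=\frac{(1+1/N)^{r-1}}{N\big((1+1/N)^{\bar r}-1\big)},\quad1\le r\le\bar r .
\]
The $p_r$ sum to one. Since $(1+1/N)^N\ge2$, we have $(1+1/N)^{\bar r}\ge N+1$, and so
\begin{equation}\label{law}
p_1\le N^{-2},\qquad p_r-p_{r-1}\le p_r/N\quad(2\le r\le\bar r).
\end{equation}

Prescribe deterministic measurable starting functions $\hat y_i,\hat z_i$ for $N-J<i\le N$, bounded by $B$. Simulate $M$ independent paths $X^{\pi,m}$ of \eqref{forward}. These same paths are used at all time steps. A \emph{branch} from $X_i^{\pi,m}$ consists of $J$ steps of \eqref{forward} started there with new drivers; its states and Brownian increments are denoted by $X_{i+j}^{m,k}$ and $\Delta W_{i,i+j}^{m,k}$. For $i=N-J,\ldots,0$, do the following.

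\begin{enumerate}
\item Draw $K$ branches from each $X_i^{\pi,m}$ and put
\[
S_z^m=\frac1K\sum_{k=1}^K\sum_{j=1}^J\beta_{J,j}\,\hat y_{i+j}(X_{i+j}^{m,k})(\Delta W_{i,i+j}^{m,k})^\top .
\]
Train $\hat z_i\in\G^z$ on the loss $F_{z,i}(\phi)=\frac1M\sum_m|S_z^m-\phi(X_i^{\pi,m})|^2$.
\item Draw $K$ further branches from each $X_i^{\pi,m}$. With $\hat f_l(x)=f(t_l,x,\hat y_l(x),\hat z_l(x))$, put
\begin{align*}
S_y^m&=\frac1K\sum_{k=1}^K\Big(\hat y_{i+1}(X_{i+1}^{m,k})+h\sum_{j=1}^J\alpha_j\hat f_{i+j}(X_{i+j}^{m,k})\Big),\\
G_i(x,y)&=y-\alpha_0hf(t_i,x,y,\hat z_i(x)).
\end{align*}
\item Draw $r_i$ with law $(p_r)$. Train $\hat y_i\in\G_{r_i}$ on the loss
\[
F_{y,i}(\phi)=\frac1M\sum_{m=1}^M\big|S_y^m-G_i(X_i^{\pi,m},\phi(X_i^{\pi,m}))\big|^2 .
\]
\end{enumerate}

Each new driver and each $r_i$ is independent of everything produced before it. Any measurable, possibly randomized, optimizer may be used. Its errors are
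\[
\delta_i^y=\E\Big[F_{y,i}(\hat y_i)-\inf_{\G_{r_i}}F_{y,i}\Big],\qquad\delta_i^z=\E\Big[F_{z,i}(\hat z_i)-\inf_{\G^z}F_{z,i}\Big].
\]
The output is $\mathcal Y_i=\hat y_i(X_i^\pi)$, $\mathcal Z_i=\hat z_i(X_i^\pi)$, evaluated on a path independent of the training. All training randomness is included in $\mathcal F_0$.

\subsection{Error analysis}

\textbf{Assumption 1.} The coefficients $\mu,\sigma$ are Lipschitz in $x$ and bounded at $x=0$, uniformly in $t$. The generator is measurable, and
\[
|f(t,x,y,z)-f(t,x,y',z')|\le L(|y-y'|+|z-z'|)\quad\text{if }|y|,|y'|,|z|,|z'|\le B .
\]

\noindent\textbf{Assumption 2.} Equation \eqref{PDE} has a classical solution with $|u|,|\cD u|,|\cL u|\le B$. The functions $\cL^pu$ for $p\le J+2$ and $\cL^p\cD\cL^qu$ for $p+q\le J$ are continuous and bounded in norm by $\Lambda$. Each function to which $\cL$ is applied here is of class $C^{1,2}$.

\medskip
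\noindent\textbf{Assumption 3.} We have $\mathfrak m:=\max_i\|1+|X_i^\pi|\|_2<\infty$, and one of the following holds for some $\gamma>0$.
\begin{description}
\item[(S)] For $|y|,|z|\le B$ the generator is $L$-Lipschitz in $x$, and $\max_i\|X_{t_i}-X_i^\pi\|_2\le\Lambda h^\gamma$. In this case put $\bar X_i=X_{t_i}$.
\item[(W)] For $i\le N-J$, let $\tilde X$ be the exact diffusion started from $X_i^\pi$ at $t_i$, and let $[\phi]_j=\phi(t_{i+j},X_{i+j}^\pi)-\phi(t_{i+j},\tilde X_{t_{i+j}})$. For $1\le j\le J$,
\[
\|\E_i[u]_1\|_2+\big\|\E_i\big([u]_j\Delta W_{i,i+j}^\top\big)\big\|_2+h\|\E_i[\cL u]_j\|_2\le\Lambda h^{\gamma+1}.
\]
In this case put $\bar X_i=X_i^\pi$.
\end{description}

\begin{remark}
Assumptions 1--3 of \cite{HJX} imply ours, with (S), for suitable constants. Condition (W) is a local weak-order condition of the type used in \cite{CCF}. It holds for every $\gamma$ if $X$ is simulated exactly. Assumption 1 allows polynomial generators.
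\end{remark}

Put $\bar Y_i=u(t_i,\bar X_i)$ and $\bar Z_i=\cD u(t_i,\bar X_i)$. The error and the starting error are
\begin{align*}
\mathcal E&=\max_{0\le i\le N-J}\E|\mathcal Y_i-\bar Y_i|^2+h\sum_{i=0}^{N-J}\E|\mathcal Z_i-\bar Z_i|^2,\\
\Xi&=\sum_{i=N-J+1}^N\E\big[|\mathcal Y_i-\bar Y_i|^2+h|\mathcal Z_i-\bar Z_i|^2\big].
\end{align*}
Under (S), $\mathcal E$ is the quantity in \eqref{old}. Let $\bar y_i(x)=\E[\bar Y_i|X_i^\pi=x]$ and $\bar z_i(x)=\E[\bar Z_i|X_i^\pi=x]$. Under (W) these are just $u(t_i,\cdot)$ and $\cD u(t_i,\cdot)$. In both cases the numbers
\[
a_i^y=\inf_{\varphi\in\G_1}\|\varphi-\bar y_i\|_{(i)}^2,\qquad a_i^z=\inf_{\phi\in\G^z}\|\phi-\bar z_i\|_{(i)}^2
\]
do not involve the training. Finally, put
\[
\eta=\frac1{Md\,\mathfrak m},\qquad\cH=\log\big(3\,\mathcal N(\G_{\bar r+1},\eta)\,\mathcal N(\G^z,\eta)\big),
\]
with a maximum over time if the classes depend on it. Unless stated otherwise, $C$ and $N_0$ depend only on $J,L,T$.

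We need two lemmas. The first refines \cite[Lemma 3.3]{HJX}. It keeps the whole quadratic term of the energy identity, so that the fitting residual need not be small. It only has to be nearly orthogonal to the error.

\begin{lemma}\label{stability}
Let $e_i,\zeta_i$, $0\le i\le N$, be adapted and square-integrable. Put $A_i=\E|e_i|^2$, $Q_i=\E|\zeta_i|^2$, $I_i=\E|e_{i+1}-e_i|^2$ and $n_*=N-J$. Suppose that for $i\le n_*$ we have $e_i=\E_ie_{i+1}+h\mathsf f_i+\rho_i$ and
\begin{align}
h\E|\mathsf f_i|^2&\le ch\sum_{j=0}^J(A_{i+j}+Q_{i+j})+\mathfrak r_i,\label{s1}\\
2\E\langle\rho_i,e_i\rangle&\le\tfrac12\E|\rho_i|^2+chA_i+\mathfrak r_i,\label{s2}\\
hQ_i&\le c\sum_{l=i}^{i+J-1}I_l+\mathfrak r_i,\label{s3}
\end{align}
where $c\ge1$ and $\mathfrak r_i\ge0$. Then, for small $h$,
\[
\max_{i\le n_*}A_i+h\sum_{i\le n_*}Q_i\le C\Sigma,\qquad\Sigma:=\sum_{i>n_*}(A_i+hQ_i)+\sum_{i\le n_*}\mathfrak r_i .
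\]
The constant and the threshold for $h$ depend only on $c,J,T$.
\end{lemma}

\begin{proof}
Let $b_i=e_i-\E_ie_{i+1}=h\mathsf f_i+\rho_i$. Expanding $|e_i+(e_{i+1}-e_i)|^2$ gives
\[
A_i+I_i=A_{i+1}+2\E\langle e_i,b_i\rangle .
\]
Jensen's inequality gives $\E|b_i|^2\le I_i$, so $\E|\rho_i|^2\le\frac32I_i+3h^2\E|\mathsf f_i|^2$. Let $\lambda=16c^2J(J+1)$ and $h\le2/(3\lambda)$. By \eqref{s2} and $2\langle e_i,\mathsf f_i\rangle\le\lambda|e_i|^2+|\mathsf f_i|^2/\lambda$,
\begin{equation}\label{onestep}
A_i+\tfrac14I_i\le A_{i+1}+(c+\lambda)hA_i+\frac{2h}\lambda\E|\mathsf f_i|^2+\mathfrak r_i .
\end{equation}
We have $\sum_{n_*<l<N}I_l\le4\Sigma$, so \eqref{s3} implies
\begin{equation}\label{Qsum}
h\sum_{i=k}^{n_*}Q_i\le cJ\sum_{i=k}^{n_*}I_i+C\Sigma .
\end{equation}
Sum \eqref{onestep} over $k\le i\le n_*$ and insert \eqref{s1} and \eqref{Qsum}. The sum of the $I_i$ appears on the right with coefficient $2c^2J(J+1)/\lambda=1/8$. Hence
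\[
A_k+\frac18\sum_{i=k}^{n_*}I_i\le Ch\sum_{i=k}^{n_*}A_i+C\Sigma .
\]
For small $h$, Gronwall's inequality bounds $\max A_k$ and $\sum I_i$ by $C\Sigma$. Now apply \eqref{Qsum} with $k=0$.
\end{proof}

The algorithm evaluates $f$ only where $|y|,|z|\le B$. We may therefore compose $f$ with the projections onto these balls. It is then globally $L$-Lipschitz in $(y,z)$. It is also bounded by $(1+4L)B$, because $f(\cdot,\cdot,u,\cD u)=-\cL u$.

Let $\cV_i(x)$ and $v_i(x)$ be the means of $S_z$ and $S_y$ over branches started at $x$, with the networks held fixed. If $|\alpha_0|Lh<1$, the equation $G_i(x,\cU_i(x))=v_i(x)$ has a unique solution $\cU_i(x)$. The fitting residual is
\[
\rho_i(x)=G_i(x,\hat y_i(x))-v_i(x).
\]

\begin{lemma}\label{regression}
Under Assumptions 1--3, for $N\ge N_0$, $i\le N-J$ and every deterministic $\varphi\in\G_1$,
\begin{align}
\E\|\hat z_i-\cV_i\|_{(i)}^2&\le2\,\E\inf_{\phi\in\G^z}\|\phi-\cV_i\|_{(i)}^2+2\delta_i^z+\frac{CB^2\cH}{hM},\label{regz}\\
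2\,\E\langle\rho_i,\hat y_i-\varphi\rangle_{(i)}&\le\tfrac14\E\|\rho_i\|_{(i)}^2+Ch\,\E\|\hat y_i-\varphi\|_{(i)}^2+C\Big(\frac{\delta_i^y}h+\frac{B^2\cH}M\Big).\label{regy}
\end{align}
\end{lemma}

\begin{proof}
We drop the index $i$ from functions and norms. Put $\tau=\max\{64/N,|\alpha_0|Lh\}$, a constant multiple of $h$. Take $N_0$ so large that $\tau\le1/16$ and $h\le1$.

\smallskip
\noindent\emph{(a) Uniform deviations.}
A sample point consists of a state $X$, distributed as $X_i^\pi$, and the drivers of its $K$ branches. Let $P$ denote integration over one sample point with all networks frozen, and let $P_M$ denote the average over the $M$ points of the regression in question. Define
\begin{align*}
\mathsf q(x,y)&=\tau^{-1}\big[G\big(x,y+\tau(\varphi(x)-y)\big)-G(x,y)\big],\\
\ell(y)&=|S_y-G(X,y)|^2,\qquad\Gamma(y)=2\langle S_y-G(X,y),\mathsf q(X,y)\rangle .
\end{align*}
We abbreviate $\ell(\phi(X))$ to $\ell(\phi)$, and likewise for $\Gamma$. Since $G(x,y)-y$ is $\tau$-Lipschitz in $y$,
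\begin{equation}\label{q}
|\mathsf q(x,y)-(\varphi(x)-y)|\le\tau|\varphi(x)-y| .
\end{equation}
Expanding the square gives
\begin{equation}\label{expand}
\tau\Gamma(\phi)=\ell(\phi)-\ell\big((1-\tau)\phi+\tau\varphi\big)+\tau^2|\mathsf q(X,\phi(X))|^2 .
\end{equation}
Consider the functions
\begin{align*}
\psi_\phi^0&=|S_z-\phi(X)|^2-|S_z-\cV(X)|^2,&\psi_\phi^1&=\ell(\phi)-\ell(\cU),\\
\psi_\phi^2&=\Gamma(\phi)-\Gamma(\cU),&\psi_\phi^3&=|\phi(X)-\varphi(X)|^2,
\end{align*}
where $\phi\in\G^z$ in $\psi^0$ and $\phi\in\G_{\bar r+1}$ otherwise. Then $P\psi_\phi^0=\|\phi-\cV\|^2$ and $P\psi_\phi^1=\|G(\cdot,\phi)-v\|^2$. Appendix A provides nonnegative functions $\Delta^z,\Delta$ of the respective samples, with $h\E\Delta^z+\E\Delta\le CB^2\cH/M$, such that
\begin{equation}\label{dev}
\begin{aligned}
|(P_M-P)\psi_\phi^0|&\le\tfrac18P\psi_\phi^0+\Delta^z,&|(P_M-P)\psi_\phi^1|&\le\tfrac18P\psi_\phi^1+\Delta,\\
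|(P_M-P)\psi_\phi^2|&\le\tfrac18P\psi_\phi^1+\Delta,&|(P_M-P)\psi_\phi^3|&\le\tfrac18P\psi_\phi^3+\Delta .
\end{aligned}
\end{equation}
These inequalities hold simultaneously for all $\phi$ and all possible values of the networks trained earlier. They thus apply even though those networks depend on the same paths.

The first inequality gives, for every $\phi\in\G^z$,
\[
\tfrac78\|\hat z-\cV\|^2\le\tfrac98\|\phi-\cV\|^2+F_z(\hat z)-F_z(\phi)+2\Delta^z .
\]
This proves \eqref{regz}.

\smallskip
\noindent\emph{(b) Reduction to the empirical loss.}
Put $\mathsf e=\E\|\rho\|^2$ and $\mathsf d=\E\|\hat y-\varphi\|^2$. We have $P\Gamma(\hat y)=-2\langle\rho,\mathsf q(\cdot,\hat y)\rangle$, so \eqref{q} gives
\[
2\E\langle\rho,\hat y-\varphi\rangle\le\E P\Gamma(\hat y)+\tau(\mathsf e+\mathsf d).
\]
Next, $\Gamma(\cU)=2\langle S_y-v(X),\mathsf q(X,\cU(X))\rangle$, so $P\Gamma(\cU)=0$. Also $\E P_M\Gamma(\cU)=0$, because the branch drivers are independent of the paths and of the networks trained earlier. The bound for $\psi^2$ in \eqref{dev} therefore yields
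\begin{equation}\label{reduction}
2\E\langle\rho,\hat y-\varphi\rangle\le\E P_M\Gamma(\hat y)+\tfrac3{16}\mathsf e+\tau\mathsf d+\E\Delta .
\end{equation}

\smallskip
\noindent\emph{(c) Averaging over the width.}
Put $c_r=\Delta+\inf_{\phi\in\G_r}P_M\psi_\phi^1$ for $r\le\bar r+1$. These variables are nonnegative by \eqref{dev}, and are jointly independent of $r_i$. The difference $P_M\psi^1_\phi-F_y(\phi)$ does not depend on $\phi$. By \eqref{graded}, $(1-\tau)\hat y+\tau\varphi\in\G_{r_i+1}$. Hence \eqref{expand}, \eqref{q} and the bound for $\psi^3$ give
\begin{equation}\label{gain}
\tau\,\E P_M\Gamma(\hat y)\le\delta_i^y+\E[c_{r_i}-c_{r_i+1}]+2\tau^2\big(\tfrac98\mathsf d+\E\Delta\big).
\end{equation}
Summation by parts and \eqref{law} show that
\[
\sum_{r=1}^{\bar r}p_r(c_r-c_{r+1})\le p_1c_1+\sum_{r=2}^{\bar r}(p_r-p_{r-1})c_r\le\frac{c_1}{N^2}+\frac1N\sum_{r=1}^{\bar r}p_rc_r .
\]
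Thus $\E[c_{r_i}-c_{r_i+1}]\le N^{-2}\E c_1+N^{-1}\E c_{r_i}$. Test the infimum in $c_{r_i}$ with $\hat y$, and the one in $c_1$ with $\varphi$. Using \eqref{dev} and $\|G(\cdot,\varphi)-v\|\le\|\rho\|+(1+\tau)\|\hat y-\varphi\|$, we obtain
\[
\E c_{r_i}\le\tfrac98\mathsf e+2\E\Delta,\qquad\E c_1\le3\mathsf e+3\mathsf d+2\E\Delta .
\]
Insert these bounds in \eqref{gain} and use $1/N\le\tau/64$:
\[
\E P_M\Gamma(\hat y)\le\delta_i^y/\tau+\tfrac1{32}\mathsf e+4\tau\mathsf d+\E\Delta .
\]
Together with \eqref{reduction}, this proves \eqref{regy}.
\end{proof}

\begin{theorem}\label{main}
Suppose that Assumptions 1--3 hold. There are constants $C,N_0$, depending only on $J,L,T$, such that for all $N\ge N_0$ and $M,K\ge1$ the method of Subsection 3.1 satisfies
\begin{equation}\label{mainbound}
\mathcal E\le C\big(\Lambda^2h^{2\min\{J,\gamma\}}+\Xi\big)+C\sum_{i=0}^{N-J}\Big(a_i^y+ha_i^z+\frac{B^2\cH}M+\frac{\delta_i^y}h+h\delta_i^z\Big).
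\end{equation}
\end{theorem}

\begin{proof}
We bound the consistency errors and then verify the hypotheses of Lemma~\ref{stability} for $e_i=\mathcal Y_i-\bar Y_i$ and $\zeta_i=\mathcal Z_i-\bar Z_i$.

\smallskip
Step 1. \underline{Consistency}.
Put $\bar f_l=f(t_l,X_l^\pi,\bar Y_l,\bar Z_l)$ and
\[
hR_i^y=\bar Y_i-\E_i\Big[\bar Y_{i+1}+h\sum_{j=0}^J\alpha_j\bar f_{i+j}\Big],\qquad R_i^z=\bar Z_i-\sum_{j=1}^J\beta_{J,j}\E_i[\bar Y_{i+j}\Delta W_{i,i+j}^\top].
\]
Let $\tilde X$ be the exact diffusion started from $\bar X_i$ at $t_i$, and put $w_s=W_{t_i+s}-W_{t_i}$. With all functions evaluated at $(t_i+s,\tilde X_{t_i+s})$, let $\mathsf a(s)=\E_iu$ and $\mathsf b(s)=\E_i[uw_s^\top]$. By It\^o's formula and Assumption 2,
\[
\mathsf a^{(p)}(s)=\E_i\cL^pu,\qquad\mathsf b^{(p)}(s)=\E_i\Big[(\cL^pu)w_s^\top+\sum_{q=0}^{p-1}\cL^q\cD\cL^{p-1-q}u\Big],
\]
for $p\le J+2$ and $p\le J+1$ respectively. So $|\mathsf a^{(J+2)}|\le\Lambda$, and $|\mathsf b^{(J+1)}|\le C\Lambda$ by \eqref{bessel}. Moreover $\mathsf b(0)=0$ and $\mathsf b'(0)=\bar Z_i$. Taylor's formula and \eqref{coeff} give
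\[
\Big|\mathsf a(0)-\mathsf a(h)+h\sum_{j=0}^J\alpha_j\mathsf a'(jh)\Big|\le C\Lambda h^{J+2},\qquad\Big|\bar Z_i-\sum_{j=1}^J\beta_{J,j}\mathsf b(jh)\Big|\le C\Lambda h^J .
\]
Recall that $f(\cdot,\cdot,u,\cD u)=-\cL u$. Under (W), these two expressions differ in $L^2$ from $hR_i^y$ and $R_i^z$ by at most $C\Lambda h^{\gamma+1}$ and $C\Lambda h^\gamma$. Under (S) we have $\tilde X=X$. The only difference is then the state inserted in $f$, which contributes at most $C\Lambda h^{\gamma+1}$ to $hR_i^y$. In both cases,
\begin{equation}\label{consistency}
\|R_i^y\|_2+\|R_i^z\|_2\le C\Lambda h^{\min\{J,\gamma\}} .
\end{equation}

Step 2. \underline{Estimates for the $Y$-component}.
By the Markov property and the definition of $\rho_i$,
\[
e_i=\E_ie_{i+1}+h\mathsf f_i+\rho_i(X_i^\pi),\qquad\mathsf f_i=\sum_{j=0}^J\alpha_j\E_i\big[\hat f_{i+j}(X_{i+j}^\pi)-\bar f_{i+j}\big]-R_i^y .
\]
The Lipschitz condition gives \eqref{s1} with remainder $2h\|R_i^y\|_2^2$. The evaluation path is independent of the training, so
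\[
\E\langle\rho_i(X_i^\pi),e_i\rangle=\E\langle\rho_i,\hat y_i-\bar y_i\rangle_{(i)},\qquad\E\|\hat y_i-\bar y_i\|_{(i)}^2\le A_i .
\]
For $\varphi\in\G_1$, add to \eqref{regy} the inequality
\[
2\E\langle\rho_i,\varphi-\bar y_i\rangle_{(i)}\le\tfrac14\E\|\rho_i\|_{(i)}^2+4\|\varphi-\bar y_i\|_{(i)}^2 ,
\]
and use $\E\|\hat y_i-\varphi\|_{(i)}^2\le2A_i+2\|\varphi-\bar y_i\|_{(i)}^2$. Taking the infimum over $\varphi$ gives \eqref{s2} with remainder $C(a_i^y+\delta_i^y/h+B^2\cH/M)$.

\smallskip
Step 3. \underline{Estimates for the $Z$-component}.
Since $\E_i[e_i\Delta W_{i,i+j}^\top]=0$,
\[
\cV_i(X_i^\pi)-\bar Z_i=\sum_{j=1}^J\beta_{J,j}\E_i[(e_{i+j}-e_i)\Delta W_{i,i+j}^\top]-R_i^z .
\]
By \eqref{bessel},
\[
h\E|\cV_i(X_i^\pi)-\bar Z_i|^2\le C\sum_{l=i}^{i+J-1}I_l+2h\|R_i^z\|_2^2 .
\]
By Jensen's inequality, the expected infimum in \eqref{regz} is at most $2a_i^z+2\E|\cV_i(X_i^\pi)-\bar Z_i|^2$. Finally,
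\[
Q_i\le2\E\|\hat z_i-\cV_i\|_{(i)}^2+2\E|\cV_i(X_i^\pi)-\bar Z_i|^2 .
\]
These bounds and \eqref{regz} give \eqref{s3} with remainder $C(h\|R_i^z\|_2^2+ha_i^z+h\delta_i^z+B^2\cH/M)$.

Let $\mathfrak r_i$ be the sum of the three remainders. Lemma~\ref{stability} and \eqref{consistency} now give \eqref{mainbound}.
\end{proof}

\begin{remark}[No randomization]
If all $\G_r$ equal one convex class, the draw of $r_i$ has no effect, and \eqref{mainbound} holds for the original method. For an arbitrary fixed class $\G$, \eqref{mainbound} holds with the summand
\[
\frac1h\Big(\varepsilon_i^y+\delta_i^y+\frac{B^2\cH}M\Big)+h(\varepsilon_i^z+\delta_i^z),
\]
where $\varepsilon_i^y=\E\inf_\G\|\phi-\cU_i\|_{(i)}^2$ and $\varepsilon_i^z=\E\inf_{\G^z}\|\phi-\cV_i\|_{(i)}^2$. Indeed, the proof of \eqref{regz}, applied to $\psi^1$, gives $\E\|\rho_i\|_{(i)}^2\le C(\varepsilon_i^y+\delta_i^y+B^2\cH/M)$. Then \eqref{s2} follows from $2\langle\rho_i,e_i\rangle\le h|e_i|^2+|\rho_i|^2/h$. The $Y$-target of \cite{HJX} differs from $\cU_i$ by at most $Ch|\hat z_i-\cV_i|$, so by \eqref{regz} either target may be used. Thus, for bounded classes, the term $1/(hK)$ in \eqref{old} can be replaced by one that vanishes as $M\to\infty$.
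\end{remark}

\begin{remark}[Sharpness]
The term $\sum_ia_i^y$ is attained. Take $f=0$, $n=N$, $g=N^{-1/2}(1,\ldots,1)$ and exact starting values. At time $t_i$, let every $\G_r$ consist of the constant vectors in the unit ball whose $(i+1)$-th coordinate vanishes. Then $a_i^y=1/N$, and each exact fit erases one coordinate. Hence $|\mathcal Y_0-\bar Y_0|^2=\sum_ia_i^y$ for every $M$.
\end{remark}

We now derive convergence rates. If $\phi(x)=\int e^{\mathrm i\omega\cdot x}\hat\phi(d\omega)$ for a complex vector measure $\hat\phi$, the spectral Barron norm of $\phi$ is $\|\phi\|_{\cB^p}=\int(1+|\omega|)^p|\hat\phi|(d\omega)$. For integer $\kappa$, the H\"older space $C^\kappa$ requires Lipschitz derivatives of order $\kappa-1$.

\begin{theorem}\label{rate}
Suppose that Assumptions 1, 2 and 3(W) hold with $\gamma\ge J$, that $N\ge N_0$, and that $\Xi\le\Lambda^2h^{2J}$, $\delta_i^y\le h^{2J+2}$, $\delta_i^z\le h^{2J}$. The generator may depend on $z$. Take $K=1$, the classes \eqref{classes}, and $\G^z=\NN(\mathsf D,w,s,R)$ with output dimension $nd$.
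\begin{description}
\item[(i)] Suppose that $u(t,\cdot)$ and $\cD u(t,\cdot)$ are bounded in $C^\kappa(\R^d)$ uniformly in $t$, for some $\kappa>0$. Suppose also that each moment of $X_i^\pi$ is bounded uniformly in $i,N$, and that $B\ge\sqrt{nd}\max\{\sup|u|,\sup|\cD u|\}$. For every $\epsilon>0$ there are ReLU classes and sample sizes with
\[
\bar rs=O\big(N^{1+(J+1/2)d/\kappa+\epsilon}\big),\qquad M=O\big(N^{2J+2+(J+1/2)d/\kappa+\epsilon}\big),
\]
for which $\mathcal E=O(h^{2J})$. The implied constants do not depend on $N$.
\item[(ii)] Suppose that $\|u(t,\cdot)\|_{\cB^1}\le B$ and $\|\cD u(t,\cdot)\|_{\cB^1}\le B$ for all $t$. Take $\varrho=\sin$, $\mathsf D=1$, $w=2N^{2J+1}$, $s=\infty$, $R=\max\{B,N^{J+1}\}$ and
\[
M=\big\lceil nd\,N^{4J+3}\log^2(NndB\mathfrak m)\big\rceil .
\]
Then $\mathcal E\le C(\Lambda^2+B^2)h^{2J}$, where $C$ depends only on $J,L,T$.
\end{description}
\end{theorem}

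\begin{proof}
See Appendix B.
\end{proof}

In (i), a root-mean-square error $\varepsilon\asymp N^{-J}$ is reached with $M=\varepsilon^{-2-d/\kappa-O(1/J)}$ paths. As $J$ grows, the exponent approaches the classical one for a single regression of a $C^\kappa$ function \cite{GKKW}.

\section{Examples}

Both examples are analytical. In both, $\mu=0$, $\sigma=I_d$ and $X$ is simulated exactly. The first verifies the hypotheses of Theorem~\ref{rate}(ii) from the data, uniformly in $d$. The second shows what can happen at a fixed width.

\medskip
\noindent\textbf{Example 1.}
Let $n=1$ and $f(y,z)=\sum_{k=0}^{k_0}\mathsf A_k[(y,z),\ldots,(y,z)]$, where $\mathsf A_k$ is a real $k$-linear form whose extension to $\mathbb C^{1+d}$ has norm at most $c_k$. This covers $y-y^3$, $-|z|^2$ and $y\langle b,z\rangle$ with $|b|\le1$, with $c_k$ independent of $d$. Put $\Phi(r)=\sum_kc_kr^k$. Assume that
\begin{equation}\label{short}
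\|g\|_{\cB^{2J+4}}\le G,\qquad(T+2\sqrt T)\max\{\Phi(2G)/G,\,2\Phi'(2G)\}\le1 .
\end{equation}
The regularity argument that follows is of a known type; compare \cite{FL,JW}.

Since $1+|\omega+\omega'|\le(1+|\omega|)(1+|\omega'|)$, we have $\|\mathsf A_k[\phi_1,\ldots,\phi_k]\|_{\cB^p}\le c_k\prod_j\|\phi_j\|_{\cB^p}$. The heat semigroup $\mathsf P_t$ is a strongly continuous contraction semigroup on $\cB^p$, and
\begin{gather*}
\|\mathsf P_t\phi\|_{\cB^{p+1}}\le(1+t^{-1/2})\|\phi\|_{\cB^p},\\
\|(\phi,D_x\phi)\|_{\cB^p}\le\|\phi\|_{\cB^{p+1}},\qquad\|\operatorname{Tr}D_x^2\phi\|_{\cB^p}\le\|\phi\|_{\cB^{p+2}} .
\end{gather*}
By \eqref{short}, the map $u\mapsto\mathsf P_{T-t}g+\int_t^T\mathsf P_{s-t}f(u,D_xu)(s)\,ds$ is a contraction of the ball of radius $2G$ in $C([0,T];\cB^{2J+4})$. Its fixed point satisfies $\partial_tu=-\frac12\operatorname{Tr}D_x^2u-f(u,D_xu)$ in $\cB^{2J+2}$. By induction from this equation, $u\in C^q([0,T];\cB^{2J+4-2q})$ for $q\le J+2$, with bounds independent of $d$.

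For the starting function $\hat y_i$, take the Taylor polynomial of $u$ in time at $T$ of degree $J-1$, evaluated at $t_i$, and let $\hat z_i=D_x\hat y_i$. The equation expresses these functions through $f$ and $g$. Their errors are $O(h^J)$, uniformly in $x$ and $d$. So the hypotheses on the problem and the starting values hold with $B$, $\Lambda$ and $L=\Phi'(2B)$ independent of $d$, and $\mathfrak m\le1+|x_0|+\sqrt{dT}$.

Consequently, if the losses are minimized to the stated tolerances, width $O(N^{2J+2}\log N)$ and $O\big(dN^{4J+3}\log^2(Nd(1+|x_0|))\big)$ paths give $\mathcal E=O(h^{2J})$. All implied constants are independent of $d$.

\medskip
\noindent\textbf{Example 2.}
Fix $J\ge1$ and $\theta\in(0,1)$, and put $k=\lceil2J/\theta\rceil$, $T=2$, $x_0=0$. For an integer $w\ge2$, let $d=w+1$, $n=2+w$ and
\[
\mathsf c(x)=(\cos x_d,\sin x_d),\qquad\mathsf s(x)=w^{-1/2}(\sin x_1,\ldots,\sin x_w).
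\]
Let $z'$ denote the first two rows of $z$. Take $g=0$ and
\[
f(t,x,y,z)=\Big(ke^{t/2}(T-t)^{k-1}\mathsf c(x),\ \big(e^{t/2}(T-t)^k-|z'|\big)^+\mathsf s(x)\Big).
\]
Both $e^{t/2}\mathsf c$ and $e^{t/2}\mathsf s$ are annihilated by $\cL$, and $|D_x\mathsf c|=1$. Hence the solution is
\[
u(t,x)=\big(e^{t/2}(T-t)^k\mathsf c(x),\,0\big).
\]
The generator is bounded and Lipschitz, and Assumptions 1--3 hold with constants independent of $w$. Both $u(t,\cdot)$ and $D_xu(t,\cdot)$ are sine networks with two neurons. We start from $\hat y_i=(0,h^Je^{t_i/2}\mathsf s)$ and $\hat z_i=0$ for $i>N-J$. Then $\Xi=O(h^{2J})$, as required in \cite{HJX}.

\begin{proposition}\label{diverge}
There is $N_1=N_1(J,\theta)$ with the following property. Let $N\ge N_1$ and $2\le w\le N^{2-2\theta}$. In Example 2, minimize each population loss exactly over the sine networks with one hidden layer of width $w$. Then $\mathcal E\ge4^{-k-1}$.
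\end{proposition}

\begin{proof}
Here constants depend only on $J$ and $\theta$. Put $s_i=T-t_i$. Let $b_i=h^J$ for $i>N-J$, and for $i\le N-J$ let
\[
b_i=b_{i+1}+h\sum_{j=0}^J\alpha_js_{i+j}^k,\qquad\lambda_i=hk\sum_{j=0}^J\alpha_js_{i+j}^{k-1}.
\]
We first show that $b_i>2\sqrt w|\lambda_i|$. Clearly $|\lambda_i|\le Chs_i^{k-1}$. Since $\sum_j\alpha_j=1$, each increment $b_l-b_{l+1}$ with $i\le l\le N-J$ differs from $\int_{s_{l+1}}^{s_l}s^kds$ by at most $Ch^2s_i^{k-1}$. Also $\int_0^{(J-1)h}s^kds\le Chs_i^{k-1}$ and $h\sqrt w\le Ch^\theta$. Therefore
\[
b_i-2\sqrt w|\lambda_i|\ge h^J+\frac{s_i^{k+1}}{k+1}-C_1h^\theta s_i^{k-1}.
\]
This is positive if $s_i^2\ge(k+1)C_1h^\theta$. Otherwise the subtracted term is $O(h^{\theta(k+1)/2})=o(h^J)$, so it is again positive for large $N$.

We claim that, whenever $t_i\ge1$, we have $\hat z_i'=0$ and $\hat y_i=(m_i,b_ie^{t_i/2}\mathsf s)$ for a constant $m_i\in\R^2$. This holds for the starting functions. Suppose it holds for all indices above $i$. Then the first two rows of $\cV_i$ vanish, and the others form a multiple of $D_x\mathsf s$. This is a network of width $w$, so $\hat z_i=\cV_i$. As $f$ does not depend on $y$, the function $\hat y_i$ is a best approximation in $\|\cdot\|_{(i)}$ of
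\[
\cU_i=\big(m_{i+1}+\lambda_ie^{t_i/2}\mathsf c,\ b_ie^{t_i/2}\mathsf s\big).
\]
The covariance matrix of $\cU_i(W_{t_i})$ is block diagonal. Its first block has norm at most $e^{t_i}\lambda_i^2$. Its second block is $e^{t_i}b_i^2w^{-1}\frac{1-e^{-2t_i}}2I_w$, and $\frac{1-e^{-2t_i}}2\ge\frac14$. So the $w$ eigenvalues of the second block are strictly the largest.

A network of width $w$ takes values in an affine subspace of dimension at most $w$. By the Eckart--Young theorem, the unique best approximation of $\cU_i$ among all such maps is its projection onto $\E\cU_i(W_{t_i})+\{0\}\times\R^w$. This projection has the claimed form and is itself a network of width $w$. The claim follows.

At the first grid point $t_i\ge1$ we have $s_i\ge1/2$, and the first two components of $\hat y_i$ are constant. Hence $\mathcal E\ge s_i^{2k}\operatorname{Var}(\sin W_{t_i}^d)\ge4^{-k-1}$.
\end{proof}

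The minimizers in this proof, and their parameters, are bounded uniformly in $N$ and $w$. Large fixed bounds $B,R$ therefore do not change the conclusion. For $w=2$ the equation does not depend on $N$, and the method simply fails to converge. For $w=\lfloor N^{3/2}\rfloor$ it still fails. On the same problem, random widths $2r_i\le2\bar r<w$ give $a_i^y=a_i^z=0$. With exact minimization and large $M$, Theorem~\ref{main} then gives $\mathcal E=O(h^{2J})$. So the gain comes from the randomness of the width and not from its size. An earlier example of divergence caused by nonlinear approximation, for temporal-difference learning, is in \cite{TVR}.

\section{Conclusion}

With a random width, the MHDBR method obeys a finite-sample bound in terms of how well the exact solution can be approximated. It reaches order $J$ for gradient-dependent generators with one conditional branch, and for Barron solutions its sample size is nearly linear in the dimension. With a fixed width, even exact representability of the solution does not ensure convergence.

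The rates require a smooth solution, accurate starting values and small optimization errors. We have not shown that a gradient method attains those optimization errors, so the complexity statements concern network and sample sizes only.

\begin{appendices}

\section{Uniform deviation estimates}

We first recall the proof of \eqref{entropy}; compare \cite[Lemma 5]{SH}. Let $u_l$ be one plus the maximum norm of layer $l$ at the input $x$. Then $u_{l+1}\le3R\bar wu_l$. If every parameter moves by at most $\epsilon$, the change $u_l'$ of layer $l$ satisfies $u'_{l+1}\le R\bar wu'_l+\epsilon\bar wu_l$. So the output moves by at most $\epsilon(6R\bar w)^{\mathsf D+2}(1+|x|)$ in Euclidean norm. For each choice of $s$ parameter positions, divide $[-R,R]^s$ into cubes of side $\epsilon=\eta(6R\bar w)^{-\mathsf D-2}$. Select one member of the class from each cube that contains one. Counting the cubes gives \eqref{entropy}.

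The next lemma is the usual combination of Bernstein's method with a covering argument; see \cite{GKKW} for similar statements.

\begin{lemma}\label{bernstein}
Let $P_M$ be the empirical measure of $M$ independent points with law $P$. Let $b>0$, and let functions $\psi_a$ and numbers $\varsigma_a\ge0$, $a\in A$, satisfy $P|\psi_a|^p\le p!\,b^{p-1}\varsigma_a$ for all integers $p\ge2$. Suppose there are a finite set $A'\subset A$ and a function $U\ge0$ with $PU\le b/M$, such that each $a\in A$ has some $a'\in A'$ with $|\psi_a-\psi_{a'}|\le U$ and $|\varsigma_a-\varsigma_{a'}|\le b/M$. Then there is a function $\Delta\ge0$ of the sample with $\E\Delta\le19b\log(3|A'|)/M$ and
\[
|(P_M-P)\psi_a|\le\varsigma_a/8+\Delta\qquad\text{for all }a\in A .
\]
\end{lemma}

\begin{proof}
Let $\lambda=1/(16b)$. Expanding the exponential gives
\[
\log Pe^{\pm\lambda\psi_a}\le\pm\lambda P\psi_a+\sum_{p\ge2}\lambda^pb^{p-1}\varsigma_a\le\pm\lambda P\psi_a+\lambda\varsigma_a/8 .
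\]
Hence $\Delta_0=\max_{a\in A'}\big(|(P_M-P)\psi_a|-\varsigma_a/8\big)^+$ satisfies $\E e^{\lambda M\Delta_0}\le1+2|A'|$. By Jensen's inequality, $\E\Delta_0\le16b\log(3|A'|)/M$. Take $\Delta=\Delta_0+(P+P_M)U+b/M$.
\end{proof}

\begin{proof}[Proof of \eqref{dev}]
The index $a$ consists of $\phi$ and the trained networks that enter the regression. They now range freely over $\G_{\bar r+1}$ and $\G^z$, while starting functions stay fixed. Let $A'$ be the product of the $\eta$-nets. It has at most $2J+2$ factors, so $\log(3|A'|)\le(2J+2)\cH$. For the four families we take $\varsigma$ equal to $P\psi^0$, $P\psi^1$, $P\psi^1$ and $P\psi^3$. The condition on $\varsigma_a-\varsigma_{a'}$ then follows from the bounds on $U$.

\smallskip
\noindent\emph{(a) The families $\psi^1,\psi^2,\psi^3$.}
The quantities $S_y$, $v$ and $\cU$ are bounded by $CB$, and $G$ and $\mathsf q$ are $3$-Lipschitz in $y$. So $\ell$ and $\Gamma$ are $CB$-Lipschitz on a ball containing the values of $\phi$ and $\cU$. Also $|\phi-\cU|\le2|G(\cdot,\phi)-v|$. Thus
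\[
|\psi^1_\phi|+|\psi^2_\phi|\le CB|G(X,\phi(X))-v(X)|,\qquad|\psi^3_\phi|\le2B|\phi(X)-\varphi(X)|,
\]
and all three are at most $CB^2$. The moment condition follows with $b=CB^2$.

Put $\mathsf w=K^{-1}\sum_k\sum_{j=0}^J(1+|X_{i+j}^k|)$, where $X_i^k=X$. Then $P\mathsf w\le(J+1)\mathfrak m$. On passing from $a$ to $a'$, $S_y$ moves by at most $C\eta\mathsf w$. At fixed $y$, $G$ moves by at most $\tau\eta(1+|X|)$, and so $\mathsf q$ moves by at most $2\eta(1+|X|)$. It follows that $v$ and $\cU$ move by at most $C\eta P[\mathsf w|X]$. We may therefore take $U=CB\eta(\mathsf w+P[\mathsf w|X])$, for which $PU\le CB/M$. Let $\Delta$ be the sum of the three variables given by Lemma~\ref{bernstein}.

\smallskip
\noindent\emph{(b) The family $\psi^0$.}
We have $\psi_\phi^0=\langle\phi-\cV,\phi+\cV-2S_z\rangle$, and $|\cV|\le CBh^{-1/2}$ by \eqref{bessel}. For a fixed matrix $\mathsf A$,
\[
|\langle\mathsf A,S_z\rangle|\le\frac BK\sum_{k,j}|\beta_{J,j}||\mathsf A\Delta W_{i,i+j}^k|,\qquad\big(\E|\mathsf A\Delta W_{i,i+j}|^p\big)^{1/p}\le\sqrt{pjh}\,|\mathsf A| .
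\]
The second bound follows from the scalar Gaussian case and Minkowski's inequality over the rows. Since $p^{p/2}\le p!$,
\[
P\big[|\psi^0_\phi|^p\,\big|\,X\big]\le p!\,(CBh^{-1/2})^p|\phi(X)-\cV(X)|^p .
\]
The moment condition follows with $b=CB^2/h$. Next, put
\[
\mathsf w'=\frac1K\sum_{k,j}|\beta_{J,j}|(1+|X_{i+j}^k|)|\Delta W_{i,i+j}^k|,\qquad\bar S=\frac BK\sum_{k,j}|\beta_{J,j}||\Delta W_{i,i+j}^k|,
\]
and $\chi=1+|X|+P[\mathsf w'|X]$. Then $|S_z|\le\bar S$. On passing from $a$ to $a'$, $S_z$ moves by at most $\eta\mathsf w'$, and $\phi\pm\cV$ by at most $\eta\chi$. So we may take
\[
U=C\eta\big(\chi\bar S+Bh^{-1/2}(\chi+\mathsf w')\big).
\]
Here $\bar S$ is independent of $X$, $P\bar S\le CB\sqrt{d/h}$ and $P(\chi+\mathsf w')\le C\mathfrak m\sqrt{d/h}$. Hence $PU\le CB/(hM)$, and Lemma~\ref{bernstein} provides $\Delta^z$.
\end{proof}

\section{Proof of Theorem \ref{rate}}

\begin{proof}
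Under the stated hypotheses, Theorem~\ref{main} gives
\begin{equation}\label{reduced}
\mathcal E\le C(1+\Lambda^2)h^{2J}+CN\Big(\max_i(a_i^y+a_i^z)+\frac{B^2\cH}M\Big).
\end{equation}
Below, $\phi$ denotes $u(t_i,\cdot)$ or $\cD u(t_i,\cdot)$.

\medskip
\noindent Step 1. H\"older solutions.
We use the following form of \cite[Theorem 5]{SH}. Fix $d$ and $\kappa$, and let $0<\varepsilon\le1/2$. Every function in the unit ball of $C^\kappa([0,1]^d)$ is uniformly within $\varepsilon$ of a ReLU network with parameters in $[-1,1]$. The depth is $O(\log(1/\varepsilon))$ and does not depend on the function. The width and the number of nonzero parameters are $O(\varepsilon^{-d/\kappa}\log(1/\varepsilon))$.

Let $R_0=N^{\epsilon/(2d)}$. Rescale $[-R_0,R_0]^d$ to the unit cube, which multiplies H\"older norms by $O(R_0^\kappa)$. Normalize each component of $\phi$ and apply the above result with $\varepsilon=N^{-J-1/2}R_0^{-\kappa}$. After undoing the normalization, clip each component to $[-\sup|\phi|,\sup|\phi|]$ with one more ReLU layer. The resulting network is bounded by $B$, and its error on the cube is $O(N^{-J-1/2})$. By Markov's inequality with a high moment, $X_i^\pi$ lies outside the cube with probability $O(N^{-2J-1})$. Thus $a_i^y+a_i^z=O(N^{-2J-1})$ for
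\[
\mathsf D=O(\log N),\qquad w,s=O\big(N^{(J+1/2)d/\kappa+\epsilon/2}\log N\big),\qquad R=N^{O(1)} .
\]
By \eqref{entropy}, $\cH=O(\bar rs\log N\log(NM))$. The choice $M=\lceil N^{2J+2+(J+1/2)d/\kappa+\epsilon}\rceil$ gives $\cH/M=O(N^{-2J-1})$. Now \eqref{reduced} proves (i).

\medskip
\noindent Step 2. Barron solutions.
We use the sampling argument of Maurey and Barron \cite{B}. Let $\phi_R$ be obtained by restricting $\hat\phi$ to $\{|\omega|\le R\}$. Then $\sup|\phi-\phi_R|\le B/R$. By polar decomposition,
\[
\phi_R(x)=B'\,\E\operatorname{Re}\big(c\,e^{\mathrm i\omega\cdot x}\big),
\]
where $B'\le B$ and $(c,\omega)$ is random, with $|c|=1$ and $|\omega|\le R$. Each term $\operatorname{Re}(ce^{\mathrm i\omega\cdot x})$ uses two sine neurons. Replacing the expectation by an average of $w/2$ independent copies therefore gives an element of $\NN(1,w,\infty,R)$. Its expected squared distance from $\phi$ in $\|\cdot\|_{(i)}$ is at most $B^2/R^2+2B^2/w$. Hence $a_i^y,a_i^z\le2B^2N^{-2J-1}$.

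The classes $\G_{\bar r+1}$ and $\G^z$ have at most $Cnd\,N^{2J+2}\log N$ parameters, and $\log M\le C\log(NndB\mathfrak m)$. So \eqref{entropy} gives
\[
\cH\le Cnd\,N^{2J+2}\log^2(NndB\mathfrak m)\le CMN^{-2J-1}.
\]
Now \eqref{reduced} proves (ii).
\end{proof}

\end{appendices}

\end{document}
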